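\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\F{{\mathbb{F}}}
\def\G{{\mathcal{G}}}
\def\V{{\mathcal{V}}}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Generic failure of the Pontryagin principle]{Generic failure of the Pontryagin principle beyond a finite codimension threshold for discounted linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far the finite codimension hypotheses in the infinite-horizon Pontryagin principle of Bachir and Blot can be relaxed for a system $x_{t+1}=Ax_t+Bu_t$ on a separable Banach space $X$, with a quadratic cost on a Hilbert space $U$ of controls, a bounded smooth reward and a discount factor $\beta$. Assume that $AX+BU=X$ and that there is no abnormal multiplier. If $(z-A)X+BU$ has finite codimension for every complex $z$ with $|z|\geq 1/\beta$, then every optimal process has a multiplier. Otherwise, for a generic reward and a generic initial state, no optimal process has one. When $B$ is compact, the threshold is given by the essential spectral radius of $A$, optimal processes always exist, and the principle survives on a dense set of initial states. An additional control in a compact convex set does not change the dichotomy. It follows that the principle of Bachir and Blot, as stated for convex control sets with possibly empty interior, is false on every infinite dimensional separable Banach space.
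\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K27, 49K21, 93C55, 47A53, 54E52.

\section{Introduction}
We study infinite-horizon problems of Optimal Control for the discrete-time system
\begin{equation}\label{eq11}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in U,\quad w_t\in K,\quad t\in\N .
\end{equation}
Here $X$ is a real separable Banach space, $U$ is a real Hilbert space, $A:X\to X$ and $B:U\to X$ are bounded linear operators, and $K\subset X$ is a compact convex set which contains $0$. The case $K=\{0\}$ is that of unconstrained controls. A \emph{process from} $\sigma\in X$ is a sequence $\pi=(x_t,u_t,w_t)_{t\in\N}$ which satisfies \eqref{eq11} and $x_0=\sigma$. For a fixed $\beta\in(0,1)$ and a bounded smooth \emph{reward} $g:X\to\R$, the criterion is
\begin{equation}\label{eq12}
J_g(\pi):=\sum_{t=0}^{+\infty}\beta^t\bigl(g(x_t)-\|u_t\|^2\bigr)\in[-\infty,+\infty),
\end{equation}
and the problem is the following one.
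\vskip1mm
\noindent $({\bf P}_g(\sigma))$ : Maximize $J_g(\pi)$ over the processes $\pi$ from $\sigma$.
\vskip1mm
\noindent Its value is denoted by $V_g(\sigma)$. Its solutions, the \emph{optimal processes}, are optimal for each of the three criteria considered in \cite{BB2}.
\vskip2mm
In finite dimension, Pontryagin principles for much more general problems follow from the reduction to finite horizon \cite{BC}, \cite{BH}, \cite{BN}. Bachir and Blot carried this method to Banach spaces in \cite{BB1}, \cite{BB2}. To keep the finite-horizon multipliers from vanishing in the weak-star limit, they ask that the controls act on a set of finite codimension. In \cite{BB3} they replace this hypothesis by a surjectivity condition over two successive dates. In another approach, a discount which dominates the growth of the dynamics gives an explicit adjoint sequence; see \cite{AKV}. On the negative side, multiplier rules are known to fail in particular problems with infinitely many equality constraints, such as a prescribed final state; see \cite{Br}, \cite[Chapter 4]{LY}, and \cite{LLZ} for the role of finite codimension there.

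Our problems are stationary and have no constraint on the state, either at a finite date or at infinity. We ask what the weakest substitute for finite codimension is in this class, and how often the principle fails without it. The answer to the first question is a finite codimensional form of the stabilizability test of Hautus \cite{Hau}, \cite{Ta}. The answer to the second, under two nondegeneracy conditions, is our main result: for a generic reward, the initial states at which the principle holds form a meagre set. For compact $B$ this set is nevertheless dense.

The threshold does not depend on $K$, whereas the codimension hypotheses of \cite{BB2} can be satisfied by the choice of $K$ alone. So we also obtain counterexamples to \cite[Theorem 2.2]{BB2} and to \cite[Theorem 2.1]{BB3} as they are stated. (We use the numbering of the arXiv versions.) In these counterexamples the control set has an empty interior; Remark \ref{rem62} locates the gap in the proofs.
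\vskip2mm
The paper is organized as follows. The results are stated in Section 2. Section 3 contains the tools of Functional Analysis. Section 4 relates multipliers to the regularity of $V_g$ and treats the existence of optimal processes. The main results are proved in Section 5, and Section 6 gives an explicit counterexample in $\ell^2$.

\section{The main results.}
We begin with some notation. We write $\N_*:=\N\setminus\{0\}$, and $X_\C$, $U_\C$ for the complexifications. A set is \emph{residual} when its complement is meagre. An integer $k\geq2$ is fixed, and $\G$ is the Banach space of the functions $g:X\to\R$ of class $C^k$ such that
$$\|g\|:=\max_{0\leq j\leq k}\ \sup_{x\in X}\|D^jg(x)\|<+\infty .$$

A \emph{multiplier} of a process $(x_t,u_t,w_t)_{t\in\N}$ is a nonzero element $(\lambda_0,(p_t)_{t\geq1})$ of $[0,+\infty)\times(X^*)^{\N_*}$ such that
\begin{align}
p_t&=p_{t+1}\circ A+\lambda_0\beta^tDg(x_t) &&(t\in\N_*),\label{eq21}\\
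p_{t+1}\circ B&=2\lambda_0\beta^t\langle u_t,\cdot\,\rangle &&(t\in\N),\label{eq22}\\
p_{t+1}(w-w_t)&\leq0 &&(t\in\N,\ w\in K).\label{eq23}
\end{align}
These are the conclusions of \cite[Theorem 2.2]{BB2} for the control set $U\times K\subset U\times X$, with the weakest form of nontriviality. No transversality condition is required. We set
$$P_g:=\{\sigma\in X:\ \text{at least one solution of $({\bf P}_g(\sigma))$ has a multiplier}\}.$$
We use three conditions on $(A,B,\beta)$.
\begin{enumerate}
\item[(C1)] $AX+BU=X$.
\item[(C2)] The only sequence $(p_t)_{t\geq1}$ in $X^*$ such that $p_t=p_{t+1}\circ A$ and $p_t\circ B=0$ for all $t\in\N_*$ is the zero sequence.
\item[(C3)] For all $z\in\C$ with $|z|\geq1/\beta$, the subspace $(z-A)X_\C+BU_\C$ has finite algebraic codimension in $X_\C$.
\end{enumerate}

\begin{remark}\label{rem21}
Let $K=\{0\}$. Then (C1) is the assumption (A4) of \cite{BB2}. If (C2) fails, every process, optimal or not, has a multiplier with $\lambda_0=0$, and the principle carries no information. Condition (C3) follows from the assumption (A5) of \cite{BB2}, which gives $BU$ a finite codimension. It also follows from the assumption $ABU+BU=X$ of \cite{BB3}, because $ABv=-(z-A)Bv+B(zv)$.
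\end{remark}

The first main result is the negative one.

\begin{theorem}\label{thm22}
Assume that (C1) and (C2) hold and that (C3) fails. Then, for all $g$ in a residual subset of $\G$, the following assertions hold.
\begin{enumerate}
\item[(1)] $V_g$ is not Lipschitz on any nonempty open set.
\item[(2)] $P_g$ is meagre in $X$.
\item[(3)] If $B$ is compact or if $X$ is a Hilbert space, then, for all $\sigma$ in a residual subset of $X$, the problem $({\bf P}_g(\sigma))$ has solutions and none of them has a multiplier.
\end{enumerate}
\end{theorem}

The second one shows that the hypothesis on (C3) is sharp and that, for compact $B$, ``meagre'' cannot be replaced by ``nowhere dense''.

\begin{theorem}\label{thm23}
Assume (C1) and (C2), and let $g\in\G$.
\begin{enumerate}
\item[(1)] Under (C3), every optimal process has a multiplier with $\lambda_0=1$.
\item[(2)] If $B$ is compact, then $({\bf P}_g(\sigma))$ has a solution for every $\sigma$, and $P_g\cap L$ is dense in $L$ for every closed affine subspace $L\subset X$ of finite codimension.
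\end{enumerate}
\end{theorem}

The finite codimension of $L$ cannot be omitted; see Proposition \ref{prop61}. We denote by $r_e(A)$ the essential spectral radius of $A$.

\begin{corollary}\label{cor24}
Let $K=\{0\}$, assume (C1), and assume that $B$ is compact or that $X$ is a Hilbert space. Every optimal process, for every $g\in\G$ and every initial state, has a multiplier if and only if (C2) fails or (C3) holds. When $B$ is compact and $\dim X=\infty$, (C3) is equivalent to $\beta\, r_e(A)<1$.
\end{corollary}

\begin{corollary}\label{cor25}
Let $X$ be any infinite dimensional separable Banach space, let $\beta\in(0,1)$ and $U=\R$. There exist an invertible $A$ and an operator $B$ such that, for every $K$, optimal processes exist for all $(g,\sigma)$, and $P_g$ is dense and meagre for all $g$ in a residual subset of $\G$. Moreover $K$ can be chosen so that the assumptions (A1)--(A6) of \cite{BB2} hold along every process, for every $g\in\G$.
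\end{corollary}

Two facts lie behind Theorem \ref{thm22}. If multipliers exist on a nonmeagre set of initial states, then $V_g$ is Lipschitz on some ball (Lemma \ref{lem44}). If (C3) fails, then a small change of $g$ adds to $V_g$ a Weierstrass function of a variable on which the controls have almost no effect (Lemma \ref{lem45}). This variable is taken from a weak-star null sequence of norm one, the very object which the hypotheses of \cite{BB2} are designed to exclude.

\section{Preliminary results of Functional Analysis}
\subsection{Variations.}
A \emph{variation} is a sequence $\xi=(y_t,v_t)_{t\in\N}$ in $X\times U$. Its \emph{defects} are
$$d_{t+1}(\xi):=y_{t+1}-Ay_t-Bv_t,\qquad t\in\N,$$
and $\xi$ is \emph{free} when they all vanish. For $\rho\geq1$, $\V_\rho$ is the Banach space of the variations such that $\|\xi\|_\rho:=\sup_t\rho^{-t}(\|y_t\|+\|v_t\|)<+\infty$. We denote by $Z_\rho$ the set of the initial values $y_0$ of the free variations in $\V_\rho$, and by $Z$ the set of those of the finitely supported free variations. They are vector subspaces, and $Z\subset Z_\rho$.

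\begin{lemma}\label{lem31}
Under (C1) and (C2), $Z$ is dense in $X$.
\end{lemma}
\begin{proof}
Note that $Ah+Bv\in Z$ implies $h\in Z$. If $p_t\in X^*$ vanishes on $Z$, the formula $p_{t+1}(Ah+Bv):=p_t(h)$ therefore defines a linear functional on $X$ which vanishes on $Z$. It is continuous by (C1) and the open mapping theorem, and it satisfies $p_{t+1}\circ A=p_t$ and $p_{t+1}\circ B=0$. Starting from any $p_0\in X^*$ which vanishes on $Z$, we obtain a sequence as in (C2). Hence $p_0=p_1\circ A=0$.
\end{proof}

We use the following theorem of Leiterer; see \cite[Theorem 3.2.1]{LN}.

\begin{theorem}\label{thm32}
Let $E,F$ be complex Banach spaces, let $\Delta\subset\C$ be open, and let $M:\Delta\to{\mathcal L}(E,F)$ be holomorphic, with $M(\zeta)$ surjective for all $\zeta\in\Delta$. For every holomorphic $h:\Delta\to F$ there is a holomorphic $e:\Delta\to E$ such that $M(\zeta)e(\zeta)=h(\zeta)$ on $\Delta$.
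\end{theorem}

\begin{lemma}\label{lem33}
Assume (C2).
\begin{enumerate}
\item[(a)] If (C3) holds, then $Z_\rho=X$ for some $\rho\in[1,1/\beta)$.
\item[(b)] Suppose that the condition in (C3) fails at some $z$ with $|z|\geq1/\beta$. Set $\F:=\R$ if $z$ is real and $\F:=\C$ otherwise. There exist $\kappa>0$ and real-linear maps $\varphi_n:X\to\F$ of norm one such that
\begin{enumerate}
\item[(i)] $\|\varphi_n\circ A-z\varphi_n\|+\|\varphi_n\circ B\|\to0$;
\item[(ii)] $\varphi_n\to0$ uniformly on compact sets;
\item[(iii)] for all $n$ and all $\zeta\in\F$ there is $h\in X$ with $\varphi_n(h)=\zeta$ and $\|h\|\leq|\zeta|/\kappa$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\neq0$ and a continuous real-linear $\varphi:X\to\C$ we have
\begin{equation}\label{eq31}
\varphi\circ A=z\varphi\ \text{ and }\ \varphi\circ B=0\quad\Longrightarrow\quad\varphi=0,
\end{equation}
since (C2) applies to the real and to the imaginary parts of $(z^{-t}\varphi)_{t\geq1}$. So the operator $T_z(h,v):=(z-A)h+Bv$ from $X_\C\times U_\C$ into $X_\C$ has a dense range.

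(a) A range of finite codimension of a bounded operator between Banach spaces is closed. Thus $T_z$ is surjective for $|z|\geq1/\beta$, and $M(\zeta)(y,v):=y-\zeta Ay-\zeta Bv$ is surjective for $|\zeta|\leq\beta$. The surjective operators form an open set, so this remains true on a disc $|\zeta|<b$ with $b>\beta$. Fix $\rho\in[1,1/\beta)$ with $\rho>1/b$. Given $h\in X$, Theorem \ref{thm32} provides a power series $\sum_t\zeta^t(y_t,v_t)$, convergent on this disc, which $M(\zeta)$ maps to $h$. Then $y_0=h$, $y_{t+1}=Ay_t+Bv_t$, and the coefficients are $O(\rho^t)$. Their real parts show that $h\in Z_\rho$.

(b) The operator $T_z$ is not surjective, and if $z$ is real then $T_z:X\times U\to X$ is not surjective either. Hence the adjoint is not bounded below. After restriction to $X$ and normalization we obtain maps $\varphi_n$ which satisfy (i). By \eqref{eq31}, their only weak-star cluster point is $0$. So $\varphi_n\to0$ pointwise, and (ii) follows by equicontinuity.

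Choose unit vectors $h_n$ with $|\varphi_n(h_n)|\geq1/2$. This gives (iii) when $\F=\R$. When $\F=\C$, we have for real $s,s'$
$$\varphi_n(sh_n+s'Ah_n)=\varphi_n(h_n)(s+s'z_n),$$
where $z_n\to z\notin\R$ by (i). For large $n$ the maps $(s,s')\mapsto s+s'z_n$ from $\R^2$ into $\C$ have uniformly bounded inverses. We obtain (iii) after deleting finitely many terms.
\end{proof}

\subsection{A lacunary series.}
The next lemma is a form of the classical irregularity of the Weierstrass function, whose critical case is due to Hardy \cite{Har}. The proof is the standard Fourier argument; cf. \cite{Jo}. Such series are also familiar in dynamics, where they arise from weighted sums along expanding orbits \cite{KMY}.

\begin{lemma}\label{lem34}
Let $\F=\R$ or $\C$, and let $z\in\F$ with $\beta|z|\geq1$. The continuous function
$$W(\zeta):=\sum_{t=0}^{+\infty}\beta^t\sin\re(z^t\zeta),\qquad\zeta\in\F,$$
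is not Lipschitz on any neighborhood of $0$.
\end{lemma}
\begin{proof}
Write $\widehat\chi(\omega):=\int_\F\chi(\zeta)e^{-i\re(\omega\zeta)}d\zeta$, with the Lebesgue measure of $\F$. Suppose that $W$ is Lipschitz on an open neighborhood of $0$, and take a smooth $\chi$ with compact support in it and with $\widehat\chi(0)=1$. Then $\chi W$ has an integrable weak gradient, and $|\omega|\,\widehat{\chi W}(\omega)\to0$ when $|\omega|\to+\infty$ by the Riemann--Lebesgue lemma. On the other hand,
$$2i\,\widehat{\chi W}(z^n)=\sum_{t=0}^{+\infty}\beta^t\bigl(\widehat\chi(z^n-z^t)-\widehat\chi(z^n+z^t)\bigr)=\beta^n+O(|z|^{-2n}),$$
because $\widehat\chi$ decreases rapidly and every argument except $z^n-z^n$ has modulus at least $(1-|z|^{-1})|z|^n$. Since $\beta^n|z|^n\geq1$, this is a contradiction.
\end{proof}

\section{Multipliers and the value function}
A process $\pi$ from $\sigma$ is \emph{$\delta$-optimal} when $J_g(\pi)\geq V_g(\sigma)-\delta$.

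\begin{lemma}\label{lem41}
Let $g\in\G$.
\begin{enumerate}
\item[(a)] We have $|V_g|\leq\|g\|/(1-\beta)$, and every $1$-optimal process satisfies
$$\sum_t\beta^t\|u_t\|^2\leq1+2\|g\|/(1-\beta).$$
Along an optimal process, $(u_t)_{t\in\N}$ is bounded.
\item[(b)] Let $g'\in\G$, and let $\pi,\pi'$ be processes from $\sigma,\sigma'$ with the same controls and with $J_g(\pi)>-\infty$. Then
$$|J_g(\pi)-J_{g'}(\pi')|\leq\frac{\|g-g'\|}{1-\beta}+\|g\|\sum_{t=0}^{+\infty}\beta^t\min\{2,\|A\|^t\|\sigma-\sigma'\|\}.$$
In particular $(g,\sigma)\mapsto V_g(\sigma)$ is continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in (a) follow from $|g|\leq\|g\|$ and from a comparison with the zero controls. Each tail $(x_{t+s},u_{t+s},w_{t+s})_{s\in\N}$ of an optimal process is optimal from $x_t$, so the second inequality bounds $\|u_t\|^2$ independently of $t$. For (b), use $x_t-x'_t=A^t(\sigma-\sigma')$ and dominated convergence.
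\end{proof}

By Taylor's formula, $\phi(x,u):=g(x)-\|u\|^2$ satisfies
\begin{equation}\label{eq41}
\phi(x+y,u+v)\geq\phi(x,u)+Dg(x)y-2\langle u,v\rangle-(1+\|g\|)(\|y\|+\|v\|)^2 .
\end{equation}
Along an optimal process $(x_t,u_t,w_t)_{t\in\N}$ we set
$$\Lambda_t(\xi):=\beta^t\bigl(Dg(x_t)y_t-2\langle u_t,v_t\rangle\bigr),\qquad\Lambda(\xi):=\sum_{t=0}^{+\infty}\Lambda_t(\xi).$$
By Lemma \ref{lem41}(a), $\Lambda$ is a continuous linear functional on $\V_\rho$ when $1\leq\rho<1/\beta$.

\subsection{Existence of multipliers.}

\begin{lemma}\label{lem42}
Let $(x_t,u_t,w_t)_{t\in\N}$ be optimal from $\sigma$, and let $1\leq\rho<1/\beta$. Let $\xi\in\V_\rho$ have finitely many nonzero defects, with $d_{t+1}(\xi)\in\R_+(K-w_t)$ for all $t$. Then
$$V_g(\sigma+sy_0)\geq V_g(\sigma)+s\Lambda(\xi)+o(s)\quad\text{when }s\downarrow0.$$
\end{lemma}
\begin{proof}
For small $s>0$ we have $w_t+sd_{t+1}(\xi)\in K$ for all $t$. Fix $r\in(\rho,1/\beta)$, and let $T$ be the integer such that $r^{-T}\leq s<r^{1-T}$. Starting from $\sigma+sy_0$, use the controls $(u_t+sv_t,\,w_t+sd_{t+1}(\xi))$ for $t<T$ and $(u_t,w_t)$ for $t\geq T$. The states are $x_t+sy_t$ for $t\leq T$. We apply \eqref{eq41} for $t<T$ and $|g|\leq\|g\|$ for $t\geq T$, and we get
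$$V_g(\sigma+sy_0)-V_g(\sigma)\geq s\sum_{t<T}\Lambda_t(\xi)-\frac{(1+\|g\|)\|\xi\|_\rho^2}{1-\beta\rho}\,s^2\rho^T-\frac{2\|g\|}{1-\beta}\,\beta^T .$$
When $s\downarrow0$ we have $T\to+\infty$, $s\rho^T\leq r(\rho/r)^T\to0$ and $\beta^T/s\leq(\beta r)^T\to0$.
\end{proof}

\begin{lemma}\label{lem43}
Assume (C1). Let $1\leq\rho<1/\beta$, and let $Y$ be a closed subspace such that $Y+Z_\rho=X$. Suppose that, for some $m\geq0$,
\begin{equation}\label{eq42}
V_g(\sigma+h)\leq V_g(\sigma)+m\|h\|\quad\text{for all }h\in Y.
\end{equation}
Then every optimal process from $\sigma$ has a multiplier with $\lambda_0=1$.
\end{lemma}
\begin{proof}
Fix such a process. Let $E$ be the space of the finitely supported sequences $a=(a_t)_{t\geq1}$ in $X$. For $a\in E$, let $\Xi(a)$ be the set of the $\xi\in\V_\rho$ with finitely many nonzero defects such that $y_0\in Y$ and
$$d_{t+1}(\xi)-a_{t+1}\in\R_+(K-w_t)\quad\text{for all }t\in\N .$$
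Since these cones are convex, $\Xi(a)+\Xi(a')\subset\Xi(a+a')$. We set
$$q(a):=\sup\{\Lambda(\xi)-m\|y_0\|:\ \xi\in\Xi(a)\}.$$
Lemma \ref{lem42} and \eqref{eq42} give $q(0)=0$.

Suppose that $a$ has a single nonzero entry $a_t=h$. Take $(y_s,v_s)=0$ for $s\geq t$, and solve successively $Ay_{t-1}+Bv_{t-1}=-h$ and $Ay_s+Bv_s=y_{s+1}$ for $s=t-2,\dots,0$. By (C1) and the open mapping theorem, this gives a variation with defects $a$ and with norm at most $c_t\|h\|$, where $c_t$ does not depend on $h$. The free variations form a closed subspace of $\V_\rho$, and $Y+Z_\rho=X$. By the open mapping theorem again, we can subtract a free variation of norm $O(\|y_0\|)$ so as to bring $y_0$ into $Y$. Hence
\begin{equation}\label{eq43}
q(a)\geq-c'_t\|h\|,
\end{equation}
where $c_t'$ does not depend on $h$.

It follows that $q>-\infty$ on $E$ and that $q$ is superadditive and positively homogeneous. It is finite because $q(a)+q(-a)\leq0$. By the Hahn--Banach theorem there are linear functionals $p_t$ on $X$ such that $\sum_tp_t(a_t)\geq q(a)$ on $E$. They are continuous by \eqref{eq43}.

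If $\xi$ is finitely supported and $y_0=0$, then $\pm\xi\in\Xi(\pm d(\xi))$, and so $\Lambda(\xi)=\sum_tp_t(d_t(\xi))$. Taking a single nonzero entry $y_t$, $t\geq1$, we obtain \eqref{eq21} with $\lambda_0=1$. Taking a single nonzero entry $v_t$, we obtain \eqref{eq22}. Finally let $w\in K$, and let $a$ have the single entry $a_{t+1}=w_t-w$. Then $0\in\Xi(a)$, so $p_{t+1}(w_t-w)\geq0$, which is \eqref{eq23}.
\end{proof}

\subsection{An obstruction.}

\begin{lemma}\label{lem44}
Assume (C1) and (C2). If $P_g$ is not meagre, then $V_g$ is Lipschitz on some nonempty open ball.
\end{lemma}
\begin{proof}
By (C2) every multiplier has $\lambda_0>0$. We normalize $\lambda_0=1$ and set $p_0:=p_1\circ A+Dg(x_0)$. For $m\in\N$, let $P^m$ be the set of the $\sigma$ from which some optimal process has a normalized multiplier with $\|p_0\|\leq m$. Since $P_g=\bigcup_mP^m$, the closure of some $P^m$ contains a nonempty open ball $O$.

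Let $h\in Z$, and let $\xi$ be a finitely supported free variation with $y_0=h$. Take $\sigma\in P^m$, with a corresponding process and multiplier. By \eqref{eq21} and \eqref{eq22}, $\Lambda_t(\xi)=p_t(y_t)-p_{t+1}(y_{t+1})$, and so $\Lambda(\xi)=p_0(h)$. The process $(x_t+sy_t,u_t+sv_t,w_t)_t$ and \eqref{eq41} give
\begin{equation}\label{eq44}
V_g(\sigma+sh)\geq V_g(\sigma)-ms\|h\|-cs^2\qquad(s\geq0),
\end{equation}
where $c$ depends on $g$ and $\xi$ but not on $\sigma$. By continuity, \eqref{eq44} holds for all $\sigma\in O$.

If $\sigma$ and $\sigma+h$ belong to $O$, we add the inequalities \eqref{eq44} at the points $\sigma+jh/n$, $0\leq j<n$, with $s=1/n$. Letting $n\to+\infty$ we get $V_g(\sigma+h)\geq V_g(\sigma)-m\|h\|$. Since $Z$ is dense by Lemma \ref{lem31} and $V_g$ is continuous, $V_g$ is $m$-Lipschitz on $O$.
\end{proof}

\begin{lemma}\label{lem45}
Let $z$ and $\varphi_n$ be as in Lemma \ref{lem33}(b), let $W$ be as in Lemma \ref{lem34}, and set $\psi_n(x):=\sin\re\varphi_n(x)$. Then $\|\psi_n\|\leq1$ in $\G$ and, for $g\in\G$ and $0<\varepsilon\leq1$,
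$$V_{g+\varepsilon\psi_n}-V_g-\varepsilon\,W\circ\varphi_n\longrightarrow0$$
uniformly on the bounded subsets of $X$.
\end{lemma}
\begin{proof}
The bound on $\psi_n$ follows from $\|\varphi_n\|=1$. By Lemma \ref{lem41}(a), the suprema which define $V_g$ and $V_{g+\varepsilon\psi_n}$ can be restricted to the processes such that $\sum_t\beta^t\|u_t\|^2\leq R$, with $R$ independent of $n$. Let $\Pi$ be the set of those which start in a given bounded set. For each $t$, the vectors $x_t$ and $u_t$ are bounded uniformly over $\Pi$. We have
$$\varphi_n(x_{t+1})-z\varphi_n(x_t)=(\varphi_n\circ A-z\varphi_n)(x_t)+\varphi_n(Bu_t)+\varphi_n(w_t).$$
By (i), (ii) and the compactness of $K$, the right-hand side tends to $0$ uniformly over $\Pi$. By induction on $t$, $\delta_{n,t}:=\sup_\Pi|\varphi_n(x_t)-z^t\varphi_n(x_0)|$ tends to $0$ when $n\to+\infty$. For $\pi\in\Pi$,
$$\bigl|J_{g+\varepsilon\psi_n}(\pi)-J_g(\pi)-\varepsilon W(\varphi_n(x_0))\bigr|\leq\sum_{t=0}^{+\infty}\beta^t\min\{2,\delta_{n,t}\},$$
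and this bound tends to $0$. It remains to take the suprema over the controls.
\end{proof}

\subsection{Existence of optimal processes.}
Part (b) of the next lemma adapts the Baire category argument of Deville, Godefroy and Zizler \cite{DGZ}.

\begin{lemma}\label{lem46}
\begin{enumerate}
\item[(a)] If $B$ is compact, then $({\bf P}_g(\sigma))$ has a solution for all $g\in\G$ and all $\sigma\in X$.
\item[(b)] If $X$ is a Hilbert space, then, for all $g$ in a residual subset of $\G$, $({\bf P}_g(\sigma))$ has a solution for all $\sigma$ in a residual subset of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a maximizing sequence of $1$-optimal processes $(x^n_t,u^n_t,w^n_t)_t$, and suppose that $\{x^n_t:n\in\N\}$ is relatively compact for each $t$. By Lemma \ref{lem41}(a) and a diagonal extraction, we may assume that $x_t^n$ and $w_t^n$ converge in norm and that $u_t^n$ converges weakly, for each $t$. The limit is a process. It is optimal by dominated convergence for the terms in $g$, and by weak lower semicontinuity and Fatou's lemma for the terms $\|u_t\|^2$. When $B$ is compact, the relative compactness follows from \eqref{eq11} by induction on $t$. This proves (a).

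(b) For $t\in\N$ and $\varepsilon>0$, let $\Omega_{t,\varepsilon}$ be the set of the pairs $(g,\sigma)$ such that, for some $\delta>0$, the states $x_t$ of all the $\delta$-optimal processes lie in finitely many balls of radius less than $\varepsilon$. This set is open. Indeed, by Lemma \ref{lem41}(b), when $(g',\sigma')$ is close to $(g,\sigma)$, controls which are $\delta/3$-optimal for $(g',\sigma')$ are $\delta$-optimal for $(g,\sigma)$, and the two states at the date $t$ differ by $A^t(\sigma-\sigma')$.

We claim that, for each $\sigma$, the set $\{g:(g,\sigma)\in\Omega_{t,\varepsilon}\}$ is dense in $\G$. Fix $T$ such that $\beta^{T+1}/(1-\beta)\leq\beta^t/4$. Fix $b\in\G$, a smooth function of $\|x\|^2$, with $0\leq b\leq1$, $b(0)=1$ and $b(x)=0$ for $\|x\|\geq\varepsilon/2$. Given $g\in\G$ and $\eta>0$, set $\delta:=\eta\beta^t/4$, take a $\delta$-optimal process from $\sigma$ with states $\bar x_s$, and define
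$$\psi(x):=1-\prod_{s=0}^T\bigl(1-b(x-\bar x_s)\bigr),\qquad g':=g+\eta\psi .$$
The norm of $\psi$ is bounded in terms of $b$, $k$ and $T$ only, so $g'\to g$ when $\eta\to0$. We have $0\leq\psi\leq1$ and $\psi(\bar x_s)=1$ for $s\leq T$, and so
$$V_{g'}(\sigma)\geq V_g(\sigma)+\frac{\eta}{1-\beta}-2\delta .$$
A process from $\sigma$ with $\psi(x_t)=0$ satisfies $J_{g'}\leq V_g(\sigma)+\eta/(1-\beta)-4\delta$, and so it is not $\delta$-optimal for $g'$. Thus every $\delta$-optimal process for $g'$ has $x_t$ within $\varepsilon/2$ of $\{\bar x_0,\dots,\bar x_T\}$. Hence $(g',\sigma)\in\Omega_{t,\varepsilon}$, and the claim is proved.

We apply the claim to a countable dense set of points $\sigma$. For $g$ in a residual set, all the open sets $\{\sigma:(g,\sigma)\in\Omega_{t,1/j}\}$, $t\in\N$, $j\in\N_*$, are then dense. For $\sigma$ in their intersection, the states of a maximizing sequence are totally bounded at each date, and the first paragraph applies.
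\end{proof}

\section{The proof of the main results.}

\begin{proof}[\bf Proof of Theorem \ref{thm22}]
Let $O$ be a closed ball of center $a$ and radius $r>0$, and let $m\in\N$. The set
$$\mathcal E_{O,m}:=\{g\in\G:\ V_g\text{ is $m$-Lipschitz on }O\}$$
is closed by Lemma \ref{lem41}(b). Suppose that it has an interior point $g$. With the notation of Lemma \ref{lem45}, there is $\varepsilon\in(0,1]$ such that $g+\varepsilon\psi_n\in\mathcal E_{O,m}$ for all $n$. So $V_{g+\varepsilon\psi_n}-V_g$ is $2m$-Lipschitz on $O$.

Let $\zeta,\zeta'\in\F$ have modulus at most $\kappa r/3$. By (iii) of Lemma \ref{lem33}(b), there are $h_n,h'_n\in X$ such that
$$\varphi_n(h_n)=\zeta,\quad\|h_n\|\leq\frac r3,\qquad\varphi_n(h'_n)=\zeta'-\zeta,\quad\|h'_n\|\leq\frac{|\zeta'-\zeta|}{\kappa}\leq\frac{2r}3 .$$
The points $a+h_n$ and $a+h_n+h'_n$ belong to $O$, and Lemma \ref{lem45} gives
$$\varepsilon\,\bigl|W(\varphi_n(a)+\zeta')-W(\varphi_n(a)+\zeta)\bigr|\leq\frac{2m}{\kappa}\,|\zeta'-\zeta|+o(1).$$
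Since $\varphi_n(a)\to0$, the function $W$ is Lipschitz near $0$. This contradicts Lemma \ref{lem34}. Thus $\mathcal E_{O,m}$ is nowhere dense.

Since $X$ is separable, there is a countable family of such balls $O$ with a member inside each nonempty open set. Hence (1) holds outside a meagre subset of $\G$. Lemma \ref{lem44} shows that (1) implies (2). Finally (3) follows from (2) and Lemma \ref{lem46}, by intersecting residual sets.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm23}]
(1) By Lemma \ref{lem33}(a), we can apply Lemma \ref{lem43} with $Y=\{0\}$.

(2) The existence is Lemma \ref{lem46}(a). Let $a\in L$, $Y:=L-a$ and $\varepsilon>0$. The subspace $Y+Z$ is closed, since it contains $Y$, and it is dense by Lemma \ref{lem31}. Hence $Y+Z_1=X$. The function $V_g$ is bounded and continuous on the complete metric space $L$. Ekeland's principle \cite{Ek}, with $m:=(1+\sup V_g-\inf V_g)/\varepsilon$, provides $\sigma\in L$ which satisfies $\|\sigma-a\|\leq\varepsilon$ and \eqref{eq42}. By Lemma \ref{lem43}, $\sigma\in P_g$.
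\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor24}]
The first assertion combines Remark \ref{rem21}, Theorem \ref{thm23}(1) and Theorem \ref{thm22}(3). For the second one we use the stability theorems for semi-Fredholm operators \cite[Chapter IV, \S5]{Ka}. If $B$ is compact, then $T_z$ is a compact perturbation of $(h,v)\mapsto(z-A)h$. So (C3) means that the range of $z-A$ has finite codimension for all $|z|\geq1/\beta$. In this case the index of $z-A$ is constant on this connected set, and it is $0$ for large $|z|$. Therefore (C3) holds if and only if $z-A$ is Fredholm for all $|z|\geq1/\beta$, that is, if and only if $r_e(A)<1/\beta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor25}]
By Markushevich's theorem there is a biorthogonal system $(e_j,e_j^*)_{j\in\N}$ such that the $e_j$ are unit vectors with a dense span. Choose $c_j>0$ with $\sum_jc_j\|e_j^*\|<1$, and set
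$$Hx:=\sum_jc_je_j^*(x)e_{j+1},\qquad A:=\beta^{-1}(I+H)^{-1},\qquad Bu:=ue_0 .$$
Then $A$ is invertible and (C1) holds. If $(p_t)$ is as in (C2), then $p_1(A^{-j}e_0)=0$ for all $j\in\N$. So $p_1$ vanishes at each $H^je_0$, which is a nonzero multiple of $e_j$. Hence $p_1=0$, all the $p_t$ vanish, and (C2) holds. Since $H$ is compact, so is $T_{1/\beta}$. Its range cannot have a finite codimension, for it would then be closed and infinite dimensional. So (C3) fails, and Theorems \ref{thm22} and \ref{thm23} give the first assertion.

Now define $Q:\ell^2\to X$ by $Q\alpha:=\sum_j2^{-j}\alpha(j)e_j$, and let $K$ be the image of the closed unit ball. The operator $Q$ is compact with a dense range, and $K$ is compact and convex. In the notation of \cite{BB2} we have $X_t=X$, $U_t=U\times K$, $\phi_t=\beta^t\phi$ and $f_t(x,(u,w))=Ax+Bu+w$. The assumptions (A1)--(A3) (open state sets, separability, differentiability) are clear. The openness assumption (A4) holds because $A$ is invertible. The assumption (A5), that $D_2f_t$ has a closed range of finite codimension, holds because $D_2f_t$ is surjective.

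For (A6) it suffices that the tangent cone $T_K(w):=\overline{\R_+(K-w)}$ contain a closed subspace of finite codimension, for each $w\in K$. Write $w=Q\alpha$ with $\|\alpha\|\leq1$. If $\gamma$ is a unit vector orthogonal to $\alpha$ and $0<s\leq1$, then $(1-s^2)\alpha+s\gamma$ lies in the unit ball. Letting $s\to0$ we get $Q\gamma\in T_K(w)$. Thus $T_K(w)$ contains $\overline{Q(\alpha^\perp)}$, whose codimension is at most one.
\end{proof}

\section{Appendix: An explicit counterexample.}
We end with a single problem which can be checked by hand. Let $X=\ell^2(\N)$, with its canonical basis $(e_j)$, and let $U=\{0\}$ and $\beta=1/2$. We set
$$(Ax)(j):=2x(j+1),\qquad(Q\alpha)(j):=4^{-j-1}\alpha(j),\qquad g(x):=\sin x(0),$$
and $K:=\{Q\alpha:\|\alpha\|\leq1\}$. Optimal processes exist from every initial state by Lemma \ref{lem46}(a). Since $A$ is surjective, the assumptions (A1)--(A6) of \cite{BB2} hold along every process, as in the previous proof.

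\begin{proposition}\label{prop61}
For this problem the following assertions hold.
\begin{enumerate}
\item[(1)] No $\sigma$ with infinitely many zero coordinates belongs to $P_g$. In particular $P_g$ misses an infinite dimensional closed subspace.
\item[(2)] If $h\in\ell^2$ and $(2^th(t))_t$ is unbounded, then $\{s\in\R:\sigma+sh\in P_g\}$ is Lebesgue null for every $\sigma$.
\item[(3)] Along every optimal process from $0$ we have $T_K(w_t)=X$ for all $t$. So the assumptions (H1)--(H6) of \cite{BB3} hold too, although there is no multiplier.
\end{enumerate}
\end{proposition}
\begin{proof}
Along any process from $\sigma$,
\begin{equation}\label{eq61}
x_t(0)=2^t\sigma(t)+\sum_{j<t}2^jw_{t-1-j}(j),\qquad\text{and so}\qquad|x_t(0)-2^t\sigma(t)|\leq\tfrac12 .
\end{equation}
Equation \eqref{eq21} reads $p_t(e_0)=\lambda_02^{-t}\cos x_t(0)$ and $p_t(e_{j+1})=2p_{t+1}(e_j)$. Hence
$$p_t(e_j)=\lambda_02^{-t}\cos x_{t+j}(0).$$
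A multiplier must therefore have $\lambda_0\neq0$, and $p_1\in\ell^2$ forces $\cos x_t(0)\to0$. By \eqref{eq61}, $P_g$ is contained in the Borel set
$$P':=\{\sigma:\ \textstyle\limsup_t|\cos(2^t\sigma(t))|\leq1/2\}.$$
This gives (1).

Let $S$ be a bounded measurable subset of $\{s:\sigma+sh\in P'\}$, of measure $|S|$. By Fatou's lemma the integrals $\int_S\cos^2(2^t\sigma(t)+2^th(t)s)\,ds$ have an upper limit at most $|S|/4$. By the Riemann--Lebesgue lemma they tend to $|S|/2$ along a subsequence. So $|S|=0$, which gives (2).

For (3), fix $t$ and set $c(j):=\cos x_{t+1+j}(0)$, so that $c(j)\geq\cos\frac12$ by \eqref{eq61}. Write $w_t=Q\alpha$ and freeze the other controls. The criterion is then a differentiable function on $\ell^2$ which is maximized over the unit ball at $\alpha$. Its gradient there is the nonzero vector $(2^{-t-1}4^{-j-1}c(j))_j$, so $\alpha$ is a positive multiple of this vector. If $q\in\ell^2$ satisfies $\langle q,w-w_t\rangle\leq0$ for all $w\in K$, then $Qq$ is a multiple of $\alpha$. Hence $q$ is a multiple of $c\notin\ell^2$, and $q=0$. By the Hahn--Banach theorem, $T_K(w_t)=X$.

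In \cite{BB3}, (H1)--(H3) ask for separability, open state sets, convex control sets and differentiability. The conditions (H4) and (H5) ask that a sum of cones, one of which is $D_2f_t(T_K(w_t))$, be equal to $X$. The condition (H6) asks that $T_K(w_0)$ and $T_K(w_1)$ have nonempty relative interiors. All of them hold.
\end{proof}

\begin{remark}\label{rem62}
The finite-horizon multipliers of \cite[Lemma 4.5]{BB2}, and those of \cite{BB3}, come from a theorem of Jahn, quoted as \cite[Theorem 4.4]{BB2}. That theorem requires a convex constraint set with a nonempty interior, while the control sets are only assumed to be convex. This is the step which fails. In Proposition \ref{prop61}(3), condition \eqref{eq23} at $t=0,1$ gives $p_1=p_2=0$, then \eqref{eq21} at $t=1$ gives $\lambda_0=0$, and the other $p_t$ vanish by \eqref{eq23}, on any finite horizon $T\geq2$. Our examples do not contradict these theorems for control sets with a nonempty interior.
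\end{remark}

\begin{remark}\label{rem63}
Order $\ell^2$ coordinatewise and replace $g$ by $\arctan x(0)$. Since $A$ and $g$ are nondecreasing, an optimal process from $0$ is also optimal for the inequation $x_{t+1}\leq Ax_t+w_t$. Equation \eqref{eq21} now gives $p_t(e_j)=\lambda_02^{-t}/(1+x_{t+j}(0)^2)$, and \eqref{eq61} again excludes any multiplier. So the hypothesis that the positive cone has a nonempty interior cannot be deleted from \cite[Theorem 2.3]{BB2}.
\end{remark}

\end{document}
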